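# Sharp Clustering Guarantees along the Regularization Path of Dissimilarity-based Sparse Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DS3 program of Elhamifar, Sapiro and Sastry selects representatives by minimizing an encoding cost plus $\lambda$ times an $\ell_{1,p}$ penalty. Their main theorem says that no element is represented from outside its own group when $\lambda$ is below a threshold $\lambda_g$, which does not grow with the data. We improve this theorem for every $p\in(1,\infty]$. For arbitrary dissimilarities, we give an explicit threshold that is never smaller than $\lambda_g$ and needs a weaker hypothesis. We then consider $n$ points from each of several unit balls whose centers are at distance at least $\Delta$. Here the original theorem needs $\Delta>3$ and covers $\lambda<\Delta-3+o(1)$. We show that in high dimension its conclusion holds for $\Delta>1+\sqrt2$ and all $\lambda\le(\Delta-2-\varepsilon)n^{1-1/p}$ simultaneously. The separation $1+\sqrt2$ and the exponent $1-1/p$ are optimal for every $p$, and the coefficient $\Delta-2$ is optimal for every finite $p$. Below separation $1+\sqrt2$, the regularization path can lose the clustering and later regain it.

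## 1 Introduction

A set of representatives is useful as a summary only if it reflects the groups in the data. Each group should be sampled, and each element should be described by representatives from its own group. Since the number of groups is rarely known, and one often wants several representatives per group, this property should hold over a wide range of summary sizes.

Elhamifar, Sapiro and Sastry [1] proved such a guarantee for a convex program called Dissimilarity-based Sparse Subset Selection (DS3). It applies to every regularization parameter $\lambda$ below a threshold $\lambda_g$. However, $\lambda_g$ is a difference of two dissimilarities, while the encoding cost grows with the number of elements. On large datasets the guarantee therefore covers only the beginning of the regularization path, where very many representatives are selected. We determine how far along the path it extends and how much separation it requires.

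### 1.1 Prior Work on Clustering Guarantees

Earlier guarantees are of two kinds.

The first kind allows fractional solutions and covers all sufficiently small $\lambda$. It originates with Elhamifar, Sapiro and Vidal [2]. The strongest version we know is [1, Theorem 2], which treats $p\in\{2,\infty\}$.

The second kind concerns $p=\infty$, where DS3 is the facility location linear program (LP), the Lagrangian form of the $k$-median LP. These results certify the integral solution with exactly one representative per group. Deterministic conditions appear in [3], [4], [5], [6]. For $L$ unit balls in $\mathbb R^m$, Nellore and Ward [3] obtained recovery at center separation $\Delta\ge3.75$ with squared distances. Awasthi et al. [4] stated recovery for every $\Delta>2$ with Euclidean distances. Del Pia and Ma [5] gave a counterexample to that statement. They proved recovery for $\Delta>3.29$, for $\Delta>2+O(\sqrt{L\log m/m})$, and for $\Delta>2$ when the density is radially decreasing.

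Results of the second kind allow $\lambda$ to be of the order of the group size, but only in the window where that integral solution is optimal. They cover neither finite $p$ nor the part of the path between $\lambda_g$ and the window. We show that this part of the path has a different separation threshold.

Our proofs build on the dual certificates of [3], [4], [5]. In particular, Lemma 8 extends the equal-share certificate of [3] to all $p$. Dunlap and Mourrat [7] used a continuum limit and symmetry to study a different program, sum-of-norms clustering. The geometry behind the constant $1+\sqrt2$ is classical in sphere covering [8]: a ball of radius $\omega<1$ covers the most of the unit sphere when its center has norm $\sqrt{1-\omega^2}$.

### 1.2 Paper Contributions

– For arbitrary dissimilarities, we replace $\lambda_g$ by an explicit threshold $\Lambda_p\ge\lambda_g$. On large samples from separated groups of any shape, it has the optimal order in the sample size (Theorem 1 and Corollary 1).

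– In the stochastic ball model, we enlarge the guaranteed range as follows (Theorem 2).

| Result | Dimension | Separation | Covers every $\lambda$ below |
|---|---|---|---|
| [1, Theorem 2] | any | $\Delta>3$ | $\Delta-3+o(1)$ |
| Theorem 2(a) | $m\ge2$ | $\Delta>3$ | $(\Delta-3-\varepsilon)\,n^{1-1/p}$ |
| Theorem 2(b) | $m\ge C\log L$ | $\Delta>1+\sqrt2$ | $(\Delta-2-\varepsilon)\,n^{1-1/p}$ |

– We prove that $1+\sqrt2$ cannot be lowered and that, for finite $p$, $\Delta-2$ cannot be raised. For uniform balls, we locate the part of the path on which the clustering is lost (Theorem 3).

– In the setting of the last row, we show that the $k$-median LP never mixes two balls, for any number of centers $k\ge L$. A similar statement holds for finite $p$ (Corollary 2).

## 2 Dissimilarity-based Sparse Subset Selection (DS3)

### 2.1 Problem Statement

Let $D=(d_{ij})\in\mathbb R^{M\times N}$ contain the dissimilarities between $M$ source elements and $N$ target elements. Write $d_i$ and $z_i$ for the rows of $D$ and of a variable $Z$ of the same size. Fix $p\in(1,\infty]$ and define $q\in[1,\infty)$ by $1/q=1-1/p$. For $\lambda>0$, the DS3 program is

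$$\min_Z\ \lambda\|Z\|_{1,p}+\operatorname{tr}(D^\top Z)\quad\text{s.t.}\quad \mathbf 1^\top Z=\mathbf 1^\top,\ Z\ge0,\tag{1}$$

where $\|Z\|_{1,p}=\sum_i\|z_i\|_p$. The source and target indices are partitioned into nonempty groups $\mathcal G^x_1,\dots,\mathcal G^x_L$ and $\mathcal G^y_1,\dots,\mathcal G^y_L$, with $L\ge2$.

**Definition 1.** A feasible $Z$ *respects the groups* if $z_{ij}=0$ whenever $i\in\mathcal G^x_k$, $j\in\mathcal G^y_l$ and $k\ne l$. A value of $\lambda$ is *separating* if every optimal solution of (1) respects the groups. It is *mixing* if no optimal solution does.

For $j\in\mathcal G^y_k$, put $b_j=\min_{i\notin\mathcal G^x_k}d_{ij}$. Let $c_k$ minimize $\max_{j\in\mathcal G^y_k}d_{ij}$ over $i\in\mathcal G^x_k$. In this notation, [1, Theorem 2] assumes that

$$\lambda_g=\min_k\min_{j\in\mathcal G^y_k}(b_j-d_{c_kj})$$

is positive, and concludes that every $\lambda<\lambda_g$ is separating.

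### 2.2 The Stochastic Ball Model

Let $B$ be the closed unit ball of $\mathbb R^m$, $m\ge2$, and let $|\cdot|$ be the Euclidean norm. Let $\mu$ be any rotation-invariant probability measure whose support is $B$. It need not have a density. Fix centers $a_1,\dots,a_L$ with

$$\Delta=\min_{k\ne l}|a_k-a_l|>2.$$

Group $k$ consists of the first $n$ terms of an i.i.d. sequence with law $\mu$, translated by $a_k$. The source and target sets both consist of these $Ln$ points, and dissimilarities are Euclidean distances.

We say that a statement holds *eventually* if, with probability one, it holds for all sufficiently large $n$. The dimension, the centers and $\mu$ are fixed in this limit.

**Example 1.** As $n\to\infty$, the samples become dense in the balls and the point indexed by $c_k$ tends to $a_k$. Hence $\lambda_g\to\Delta-3$. The guarantee of [1] thus covers a bounded range of $\lambda$ when $\Delta>3$, and does not apply when $\Delta<3$.

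## 3 Theoretical Analysis

We first treat arbitrary dissimilarities and then obtain sharp constants in the ball model. All proofs are in the Appendix.

### 3.1 Clustering Guarantees for Arbitrary Dissimilarities

The threshold $\lambda_g$ accounts for one target at a time. But if a target is expensive enough to be represented from another group, then all similar targets are expensive too, and together they can pay for a new representative. To measure this effect, define $\beta_j\in\mathbb R^N$ and $\Lambda_p$ by

$$\beta_{jl}=\min_i\{d_{il}+(b_j-d_{ij})_+\},\qquad \Lambda_p=\min_j\max_i\|(\beta_j-d_i)_+\|_q.$$

Also put $\gamma=\min_j(b_j-\min_i d_{ij})$.

**Theorem 1.** *For any $D$ and any groups, every $\lambda\in(0,\Lambda_p)$ is separating. Moreover, $\Lambda_p\ge\gamma\ge\lambda_g$.*

The range is nonempty as soon as the closest sources of every target lie in its own group. Apart from ties, this is also necessary for all small $\lambda$ to be separating.

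**Corollary 1.** *Suppose that $\gamma>0$ and that each column of $D$ is within $\ell_\infty$-distance $\gamma/4$ of at least $\nu$ columns, itself included. Then*

$$\Lambda_p\ge\tfrac12\gamma\,\nu^{1-1/p}.$$

*Conversely, for any $D$ with target groups of equal size, every separating $\lambda$ satisfies*

$$\lambda\le\frac{\max_{i,j}d_{ij}-\min_{i,j}d_{ij}}{L^{1-1/p}-1}\,N^{1-1/p}.$$

**Example 2.** Let both sets be the same i.i.d. sample from a distribution on a compact metric space, with groups whose supports are at positive distance from each other. Covering the support by finitely many small balls shows that $\nu$ is eventually at least a constant multiple of $N$. Thus $\Lambda_p$ grows like $N^{1-1/p}$, whereas $\lambda_g$ is bounded and may be negative.

### 3.2 Clustering Guarantees in the Ball Model

The following is our main result.

**Theorem 2.** *Fix $p\in(1,\infty]$, $\Delta>2$ and $\varepsilon\in(0,1)$. There is a constant $C=C(p,\Delta,\varepsilon)$, independent of $\mu$, such that the following hold eventually.*

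*(a) If $\Delta>3$, then every $0<\lambda\le(\Delta-3-\varepsilon)n^{1-1/p}$ is separating.*

*(b) If $\Delta>1+\sqrt2$ and $m\ge C\log L$, then every $0<\lambda\le(\Delta-2-\varepsilon)n^{1-1/p}$ is separating.*

*(c) If $m\ge C\log L$, then every $\lambda$ with $\varepsilon\le\lambda/n^{1-1/p}\le\Delta-2-\varepsilon$ is separating.*

Each part holds for all $\lambda$ in its range simultaneously, and for all optimal solutions, fractional or not.

**Remark 1.** For $p=\infty$, part (c) concerns the integral window, where high-dimensional recovery for $\Delta>2$ is due to Del Pia and Ma [5]. We include it to cover finite $p$ and for comparison with the next theorem.

### 3.3 Regularization Parameter Effect

We next show that the constants in Theorem 2(b) are sharp.

**Theorem 3.** *Consider the stochastic ball model.*

*(a) Let $p<\infty$ and fix $t>\max\{\Delta-2,\,8q/m\}$. Then $\lambda=tn^{1-1/p}$ is eventually mixing.*

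*(b) Let $p\in(1,\infty]$, let $\mu$ be uniform on $B$, and fix $\omega\in(0,1)$. There is $C=C(p,\Delta,\omega)$ such that, for $m\ge C\log L$, the value $\lambda=(n\omega^m)^{1-1/p}$ is eventually*

$$\text{separating if }\ \Delta>1+\omega+\sqrt{1-\omega^2},\qquad \text{mixing if }\ \Delta<1+\omega+\sqrt{1-\omega^2}.$$

Informally, at the parameter in (b), a boundary point accepts representatives up to distance about $\omega$. The representatives of a neighboring ball extend to distance about $\sqrt{1-\omega^2}$ from its center. The groups mix when these two regions meet.

**Remark 2.** The maximum of $1+\omega+\sqrt{1-\omega^2}$ is $1+\sqrt2$, attained at $\omega=1/\sqrt2$. Hence Theorem 2(b) fails for every $\Delta\in(2,1+\sqrt2)$. For such $\Delta$ and high-dimensional uniform balls, the separating parameters do not form an interval: they include the values with $\omega$ near $0$ and near $1$, but not $\omega=1/\sqrt2$.

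### 3.4 Alternative Formulation

The budgeted version of DS3, also introduced in [1], is

$$\min_Z\ \operatorname{tr}(D^\top Z)\quad\text{s.t.}\quad \mathbf 1^\top Z=\mathbf 1^\top,\ Z\ge0,\ \|Z\|_{1,p}\le\tau.\tag{2}$$

For $p=\infty$ it is the $k$-median LP with at most $\tau$ centers. In the ball model, the triangle inequality gives $\|Z\|_{1,p}\ge Ln^{1/p}$ for every $Z$ that respects the groups. This necessary budget is essentially sufficient.

**Corollary 2.** *Let $\Delta>1+\sqrt2$, $m\ge C(p,\Delta)\log L$ and $\varepsilon>0$. Eventually, for all $\tau\ge(1+\varepsilon)Ln^{1/p}$, every optimal solution of (2) respects the groups. For $p=\infty$, this holds for all $\tau\ge L$.*

## 4 Conclusion

We extended the clustering guarantee of DS3 from bounded regularization parameters to parameters of the optimal order $n^{1-1/p}$. In the high-dimensional ball model, the separation needed to cover this whole range for every radial distribution is $1+\sqrt2$. Our ball-model results are asymptotic in $n$ and give no explicit sample size. We have not determined the best separation in a fixed low dimension, or the largest separating $\lambda$ for $p=\infty$.

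## References

[1] E. Elhamifar, G. Sapiro, and S. S. Sastry, "Dissimilarity-based sparse subset selection," arXiv:1407.6810.

[2] E. Elhamifar, G. Sapiro, and R. Vidal, "Finding exemplars from pairwise dissimilarities via simultaneous sparse recovery," *NIPS*, 2012.

[3] A. Nellore and R. Ward, "Recovery guarantees for exemplar-based clustering," arXiv:1309.3256.

[4] P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar, and R. Ward, "Relax, no need to round: Integrality of clustering formulations," *ITCS*, 2015.

[5] A. Del Pia and M. Ma, "$k$-median: Exact recovery in the extended stochastic ball model," arXiv:2109.02547.

[6] I. E.-H. Yen, X. Lin, K. Zhong, P. Ravikumar, and I. Dhillon, "A convex exemplar-based approach to MAD-Bayes Dirichlet process mixture models," *ICML*, 2015.

[7] A. Dunlap and J.-C. Mourrat, "Sum-of-norms clustering does not separate nearby balls," *JMLR*, 2024.

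[8] A. D. Wyner, "Random packings and coverings of the unit $n$-sphere," *Bell System Technical Journal*, 1967.

[9] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[10] M. Ledoux, *The Concentration of Measure Phenomenon*. AMS, 2001.

## Appendix: Proofs of Theoretical Results

### A. Arbitrary Dissimilarities

The Lagrange dual of (1) is

$$\max_{\alpha\in\mathbb R^N}\ \mathbf 1^\top\alpha\quad\text{s.t.}\quad\|(\alpha-d_i)_+\|_q\le\lambda\quad\text{for all }i.\tag{3}$$

Since (1) has a finite convex objective and affine constraints, (3) attains its optimum and the two optimal values agree [9, Section 28].

**Lemma 1.** *(i) If $Z$ and $\alpha$ are optimal and $z_{ij}>0$, then $\alpha_j\ge d_{ij}$ and constraint $i$ of (3) is tight.*

*(ii) Some optimal $\alpha$ satisfies*

$$\alpha_l\ge\min_i\{d_{il}+(\alpha_j-d_{ij})_+\}\quad\text{for all }j,l.\tag{4}$$

*Proof.* The duality gap is $\sum_i\big(\lambda\|z_i\|_p-\langle\alpha-d_i,z_i\rangle\big)$. It vanishes, so for each $i$ equality holds throughout

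$$\langle\alpha-d_i,z_i\rangle\le\langle(\alpha-d_i)_+,z_i\rangle\le\|(\alpha-d_i)_+\|_q\|z_i\|_p\le\lambda\|z_i\|_p.$$

This gives (i).

Let $p<\infty$. By equality in Hölder's inequality, each nonzero row $z_i$ is a positive multiple of $(\alpha-d_i)_+^{q-1}$. Columns $j$ and $l$ both sum to one, so some $i$ has $z_{il}>0$ and $z_{il}\ge z_{ij}$. For this $i$ we get $\alpha_l-d_{il}\ge(\alpha_j-d_{ij})_+$, which proves (4).

These dual solutions satisfy $0\le\alpha_j-\min_i d_{ij}\le\lambda$, so they have a limit point as $p\to\infty$. The limit satisfies (4) and is feasible for $q=1$. It is optimal because the objective of (1) converges uniformly on the feasible set. ∎

**Proof of Theorem 1.** Take $\alpha$ as in Lemma 1(ii). If an optimal $Z$ represents target $j$ partly from another group, then $\alpha_j\ge b_j$ by Lemma 1(i). By (4), $\alpha\ge\beta_j$ entrywise. Dual feasibility then gives

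$$\lambda\ge\max_i\|(\beta_j-d_i)_+\|_q\ge\Lambda_p.$$

Next, $\beta_{jj}=\min_i\max\{d_{ij},b_j\}=b_j$. Keeping only coordinate $j$ in the definition of $\Lambda_p$ gives $\Lambda_p\ge\gamma$. The inequality $\gamma\ge\lambda_g$ is immediate. ∎

**Proof of Corollary 1.** Fix $j$ and let $i$ minimize $d_{ij}$. If column $l$ is within $\gamma/4$ of column $j$, then $\beta_{jl}\ge b_j-\gamma/4$ and $d_{il}\le b_j-3\gamma/4$. So at least $\nu$ entries of $\beta_j-d_i$ are at least $\gamma/2$.

For the converse, a solution that respects the groups has $\|Z\|_{1,p}\ge L(N/L)^{1/p}$. A solution with one representative has norm $N^{1/p}$, and its encoding cost is larger by at most $N(\max d_{ij}-\min d_{ij})$. Comparing the two objective values gives the bound. ∎

### B. The Limit of the Dual Program

Translate each group to the origin. Almost surely, all $L$ empirical measures converge weakly to $\mu$. We fix such an outcome, after which the argument is deterministic. Write $\lambda=t_nn^{1/q}$.

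For one group, let $S_n\subset B$ be the sample and $\mu_n$ its empirical measure. For continuous $f:B\to\mathbb R$ and $x\in\mathbb R^m$, put

$$H_f(x)=\Big(\int(f(y)-|x-y|)_+^q\,d\mu(y)\Big)^{1/q},\qquad \Phi(x)=\int|x-y|\,d\mu(y).$$

Define $H^n_f$ and $\Phi_n$ in the same way using $\mu_n$. The quantity $H_f(x)$ is convex in $f$, and is 1-Lipschitz both in $x$ and in $f$ for the uniform norm. If $f_n\to f$ uniformly, then $H^n_{f_n}\to H_f$ uniformly on compact sets. The sets $S_n$ become dense in $B$. Finally, $0$ is the unique minimizer of $\Phi$, because $|x-y|+|x+y|\ge2|y|$, strictly when $x$ and $y$ are linearly independent.

The dual (3) for this group alone, with its objective divided by $n$, is

$$\max_f\int f\,d\mu_n\quad\text{s.t.}\quad H^n_f\le t_n\ \text{ on }S_n.\tag{5}$$

Its limiting version, over continuous $f$, is

$$\max_f\int f\,d\mu\quad\text{s.t.}\quad H_f\le t\ \text{ on }B.\tag{6}$$

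Unless specified otherwise, feasibility and optimality of functions refer to (6). A point $x\in B$ is *tight* for $f$ if $H_f(x)=t$, and $\rho(f)$ denotes the largest norm of a tight point. An optimal $f$ has a tight point, since otherwise we could add a constant to it. On a compact set without tight points, the constraints remain strict under uniformly small changes of $f$. We use this fact repeatedly.

For a radial function $R$, we write $R(r)$ and $H_R(s)$ for the values at points of norm $r$ and $s$.

For Euclidean distances, (4) implies $\alpha_l\ge\alpha_j-d_{jl}$. Hence (3) and (5) have 1-Lipschitz optimal solutions. We extend solutions on $S_n$ to 1-Lipschitz functions on $B$.

**Lemma 2.** *Let $t_n\to t\ge0$ along a subsequence, and let $f_n$ be 1-Lipschitz and optimal for (5). Along a further subsequence, $f_n$ converges uniformly to some $f$. If $t>0$, then $f$ is optimal for (6). If $t=0$, then $f\le0$.*

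*Proof.* By Lemma 1(i), $f_n\ge0$ on $S_n$. Any one constraint gives $\min_{S_n}f_n\le t_n+2$. The Arzelà–Ascoli theorem therefore gives a limit $f$, which is feasible because $S_n$ becomes dense.

If $t=0$, feasibility and full support give $f(y)\le|x-y|$ for all $x,y\in B$, so $f\le0$.

If $t>0$, let $g$ be feasible and let $\eta>0$. Then $H_{g-\eta}<t$ on $B$, so $g-\eta$ is feasible for (5) for large $n$. Hence $\int f\,d\mu\ge\int g\,d\mu-\eta$. ∎

**Lemma 3.** *Let $t>0$.*

*(i) Every optimal $f$ satisfies $f(y)\ge(|y|-\rho(f))_+$.*

*(ii) There is a radial, 1-Lipschitz, optimal $R$ with*

$$R(1)\le1+t,\qquad R(0)\le\rho(R)+t.\tag{7}$$

We call a function as in (ii) a *profile* for $t$.

*Proof.* (i) If the inequality fails at $y_0$, add a small continuous bump near $y_0$. For some $\eta>0$, this leaves $H_f(x)$ unchanged when $|x|\le\rho(f)+\eta$, and the other constraints have slack. The objective increases because $\mu$ has full support, a contradiction.

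(ii) Lemma 2 gives a 1-Lipschitz optimal function. By convexity, its average over rotations is also optimal. For any radial, 1-Lipschitz, optimal $R$, the function $R(r)-r$ is nonincreasing, so $R(1)-1\le H_R(0)\le t$. Together with (i), this shows that such functions form a nonempty compact set. Choose one that minimizes $R(0)$, and put $\rho=\rho(R)$.

Suppose that $R(0)=\rho+t+2\eta$ with $\eta>0$. For $0<\theta\le\min\{\eta,t\}$, define

$$\varphi(r)=(R(r)-r-R(0)+\theta)_+\in[0,\theta],\qquad \kappa=\int\varphi\,d\mu.$$

We have $\kappa<\theta$, since otherwise $R(r)=r+R(0)$ for all $r$ and $H_R(0)>t$. The function

$$R'=R-\varphi+\kappa=\min\{R,\ r+R(0)-\theta\}+\kappa$$

is radial and 1-Lipschitz, has the same integral as $R$, and satisfies $R'(0)<R(0)$. To reach a contradiction, we show that it is feasible for small $\theta$.

The constraints with $|x|\ge\rho+\eta$ have slack. For $x\in B$ with $|x|\le\rho+\eta$, let $g(y)=(R(y)-|x-y|)_+$. Where $\varphi>0$, we have $g-\varphi\ge R(0)-\theta-|x|\ge t$. Thus $g^q\ge(g-\varphi)^q+qt^{q-1}\varphi$ everywhere, and

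$$\int(g-\varphi)^q\,d\mu\le t^q-qt^{q-1}\kappa\le(t-\kappa)^q.$$

By Minkowski's inequality, $H_{R'}(x)\le\|g-\varphi\|_{L^q(\mu)}+\kappa\le t$. ∎

To show that entries of $Z$ vanish exactly, we need exact optimal solutions of (5) that are controlled by a profile. This takes some care because (6) may have many solutions. The next two lemmas provide the required control.

**Lemma 4.** *Let $q=1$ and $t_n\to t>0$. Suppose that $G$ is continuous, $G(y)\ge|y|+\theta$ for some $\theta>0$, $\int G\,d\mu=\Phi(0)+t$, and $H_G<t$ on $B\setminus\{0\}$. Then, for large $n$, (5) has value $\min_{S_n}\Phi_n+t_n$ and an optimal solution $G+\kappa_n$ with constants $\kappa_n\to0$.*

*Proof.* Choose $\kappa_n$ so that $f_n=G+\kappa_n$ has the stated objective value. Then $\kappa_n\to0$. Let $n$ be large. For $x\in S_n$ with $|x|\le\theta/2$, we have $f_n(y)\ge|x-y|$ for all $y$, so

$$H^n_{f_n}(x)=\min_{S_n}\Phi_n+t_n-\Phi_n(x)\le t_n.$$

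The other constraints hold by uniform convergence. Thus $f_n$ is feasible. Its value matches that of the primal solution whose only representative minimizes $\Phi_n$ over $S_n$, so it is optimal. ∎

**Lemma 5.** *Let $R$ be a profile for $t>0$. Put $\rho=\rho(R)$ and $R^\sharp(y)=\max\{R(y),\rho-|y|\}$.*

*(i) If $q>1$ or $R(1)<1$, then every optimal $f$ satisfies*

$$\max\{f(y),\rho-|y|\}=R^\sharp(y)\quad\text{for all }y\in B.\tag{8}$$

*(ii) Let $q\ge1$, $\eta>0$, and $t_n\to t$ along a subsequence. Along a further subsequence, (5) has optimal solutions $f_n\le R^\sharp+\eta$.*

*Proof.* Let $f$ be optimal. For (ii), take $f$ to be the limit in Lemma 2. Let $W$ be the random function that equals $R$ with probability $1/2$, and otherwise equals $f$ composed with a uniformly random rotation. Then $U=\mathbb EW$ is radial and optimal. Put $\sigma=\rho(U)$. For $|x|=\sigma$,

$$t^q=H_U(x)^q\le\mathbb E\,H_W(x)^q\le t^q.\tag{9}$$

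In particular $H_R(x)=t$, so $\sigma\le\rho$.

*Case 1: $q>1$, or $U(r)\le r+\sigma$ for all $r$.* For $|y|=r$, let $\psi_r(a)$ be the average of $(a-|x-y|)_+^q$ over the sphere $|x|=\sigma$. This is a convex function of $a$. Averaging (9) over that sphere shows that

$$\mathbb E\,\psi_{|y|}(W(y))-\psi_{|y|}(U(y))$$

has $\mu$-integral zero. This expression is continuous and nonnegative, so it vanishes for every $y\in B$. By equality in Jensen's inequality, $\psi_r$ is affine on the smallest closed interval $I_r$ containing $R(r)$ and all values of $f$ on the sphere of radius $r$.

If $I_r$ is a point, then $f=R$ on that sphere. Otherwise, $U(r)$ lies in the interior of $I_r$. Since $m\ge2$, the law of $|x-y|$ has support $[\,|r-\sigma|,\,r+\sigma]$. When $q=1$, $\psi_r$ is not affine near any point of this support. When $q>1$, it is not affine near any point of $[\,|r-\sigma|,\infty)$.

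The case assumption therefore forces $I_r\subset(-\infty,|r-\sigma|\,]$ and $U(r)<|r-\sigma|$. Lemma 3(i) gives $U(r)\ge r-\sigma$, so $r<\sigma$. Both $f$ and $R$ are then at most $\sigma-r\le\rho-r$ on that sphere. This proves (8), and (ii) follows from uniform convergence.

*Case 2: $q=1$ and $U(r)>r+\sigma$ for some $r$.* Choose $\eta_0>0$ and a continuous $\varphi\ge0$ with $\int\varphi\,d\mu=1$ that vanishes outside $\{y:U(y)>|y|+\sigma+2\eta_0\}$. Put $V=U-\theta\varphi+\theta$, with $\theta>0$ small. The constraints with $|x|\ge\sigma+\eta_0$ remain strict. For the other $x\in B$,

$$H_V(x)\le H_{U-\theta\varphi}(x)+\theta=H_U(x)\le t.$$

Equality in the first step requires $V(y)\ge|x-y|+\theta$ for all $y$.

Thus $V$ is feasible and has the same integral as $U$, so it is optimal. Each of its tight points $x$ satisfies

$$\int V\,d\mu-\Phi(x)=t\ge H_V(0)\ge\int V\,d\mu-\Phi(0).$$

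It follows that $0$ is the only tight point, that $V(y)\ge|y|+\theta$, and that the optimal value is $\Phi(0)+t$.

Now $t\ge\int(R-|y|)_+\,d\mu\ge\int(R-|y|)\,d\mu=t$, so $R(y)\ge|y|$ everywhere. In particular $R(1)\ge1$, and this case does not occur under the hypothesis of (i).

For (ii), take $s>0$ so small that $G=(1-s)R+sV\le R+\eta/2$. This function satisfies the hypotheses of Lemma 4 with $s\theta$ in place of $\theta$, and that lemma supplies $f_n$. ∎

We can now transfer statements about profiles to the finite program.

**Lemma 6.** *Let $t_n\to t>0$ along a subsequence, let $R$ be a profile for $t$, and put $\rho=\rho(R)$. The following hold for all large $n$ in the subsequence.*

*(i) The value $t_nn^{1/q}$ is separating if there is $\rho_1\ge\rho$ such that $\rho_1+1+R(1)<\Delta$ and*

$$\sum_{l=1}^LH_R(x+a_k-a_l)^q<t^q\quad\text{for all }k\text{ and all }x\text{ with }\rho_1\le|x|\le1.\tag{10}$$

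*(ii) It is mixing if $\rho+1+R(1)>\Delta$ and either $q>1$ or $R(1)<1$.*

*Proof.* It suffices to show that every subsequence has a further subsequence on which the conclusion holds. For $|x|\ge\rho$ we have $\rho-|y|-|x-y|\le0$. Hence

$$H_{R^\sharp}(x)=H_R(x)=H_f(x)\quad\text{for }|x|\ge\rho\text{ and every }f\text{ satisfying (8)}.\tag{11}$$

This applies in particular at $x+a_k-a_l$ for $x\in B$ and $l\ne k$, since that point has norm at least $\Delta-1>1$.

(i) Apply Lemma 5(ii) to each group with a small $\eta$, and concatenate the solutions into a vector $\alpha$. Consider a source $i$ located at $a_k+x$.

Suppose $|x|<\rho_1$. We have $|y|+R^\sharp(y)\le1+R(1)$ on $B$. So a target $j$ located at $a_l+y$, with $l\ne k$, satisfies

$$\alpha_j\le1+R(1)-|y|+\eta<\Delta-\rho_1-|y|\le d_{ij}.$$

Constraint $i$ of (3) therefore reduces to the constraint for group $k$ alone, which holds.

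Suppose $|x|\ge\rho_1$. By (10), (11) and uniform convergence, all such constraints are strict when $\eta$ is small and $n$ is large.

Thus $\alpha$ is feasible. Its value equals that of the block-diagonal matrix formed from optimal solutions for the individual groups, so it is optimal. By Lemma 1(i), in any optimal $Z$ the sources of the first type represent only their own group, and those of the second type are unused.

(ii) Suppose that, along a subsequence, some optimal $Z$ respects the groups. Take a 1-Lipschitz optimal solution of (3). Its restriction to each group is feasible for that group's dual. The values of these restrictions add up to the objective value of $Z$, which is at least the sum of the optimal values for the individual groups. So every restriction is optimal.

By Lemma 2, we may assume that the restrictions converge to optimal functions $f_1,\dots,f_L$. Passing to the limit in (3) gives

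$$\sum_lH_{f_l}(x+a_k-a_l)^q\le t^q\quad\text{for all }k\text{ and }x\in B.$$

Choose $k,l$ with $|a_k-a_l|=\Delta$, and take $x=\rho(a_l-a_k)/\Delta$. By Lemma 5(i) and (11), term $k$ equals $t^q$ and term $l$ equals $H_R(\Delta-\rho)^q$. The latter is positive because $R(1)>\Delta-\rho-1$ and $\mu$ has full support. This is a contradiction. ∎

### C. Estimates in High Dimension

Let $e$ be a fixed unit vector, let $u$ be uniform on the unit sphere, and put $v=\langle u,e\rangle$. The density $\pi(v)$ of $v$ is proportional to $(1-v^2)^{(m-3)/2}$ on $(-1,1)$. For a radial function $R$, define

$$h(R)=\sqrt{(1-R(1)^2)_+}.$$

The next lemma shows that there are no tight points much beyond radius $h(R)$, whatever the radial law of $\mu$.

**Lemma 7.** *Let $\delta\in(0,1]$ and $A\ge1$. There are $c,C_0>0$, depending only on $q,\delta,A$, such that the following holds for $m\ge C_0$. If $R:[0,1]\to[0,A]$ is 1-Lipschitz and feasible, and $s\ge h(R)+2\delta$, then*

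$$H_R(s)^q\le(1-c)\,t^q.$$

*If also $s\ge\delta+\max R$, then $H_R(s)^q\le C_0e^{-cm}t^q$.*

*Proof.* We may assume $s\le A+1$, since otherwise $H_R(s)=0$. Put

$$h=h(R),\qquad s'=\max\{h,\delta\},\qquad \eta=\frac{\delta^3}{4(A+1)},\qquad \kappa=\frac\eta A.$$

Then $s'\le1$ and $s-s'\ge\delta$. We compare $H_R(s)$ with $H_R(s')\le t$, one sphere at a time.

Fix $r\in[0,1]$ and put $w=r^2-R(r)^2$. If $w>0$, the Lipschitz property gives $0<r-R(r)\le1-R(1)$ and $r+R(r)\le1+R(1)$. Multiplying these inequalities shows that, in all cases,

$$w\le h^2\le s'^2.\tag{12}$$

Define

$$g_s(v)=R(r)-|ru-se|,\qquad Q_s(v)=R(r)^2-|ru-se|^2=2rsv-s^2-w,$$

and let $K(s)=\mathbb E\,g_s(v)_+^q$. We split this expectation at $v=\eta$.

*Directions with $v\ge\eta$.* By (12),

$$\frac{Q_{s'}(v)}{s'}-\frac{Q_s(v)}s=(s-s')\Big(1-\frac w{ss'}\Big)\ge\frac{(s-s')^2}s.$$

So $g_s(v)>0$ implies $Q_{s'}(v)\ge4\eta$. It follows that $Q_{s'}(v-\eta)\ge2\eta$, and hence $g_{s'}(v-\eta)\ge2\eta/(2A)=\kappa$.

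For $v\ge\eta$ we also have $1-v^2\le(1-\eta^2)(1-(v-\eta)^2)$. Thus $\pi(v)\le e^{-(m-3)\eta^2/2}\pi(v-\eta)$ when $m\ge3$. Shifting the variable of integration by $\eta$ gives

$$\mathbb E\big[g_s(v)_+^q;\ v\ge\eta\big]\le(A/\kappa)^q\,e^{-(m-3)\eta^2/2}K(s').\tag{13}$$

*Directions with $v<\eta$.* Here

$$Q_{s'}(v)-Q_s(v)=(s-s')(s+s'-2rv)\ge\delta^2\ge2\eta.$$

If $g_s(v)>0$, both $|ru-se|$ and $|ru-s'e|$ are at most $A$, so $g_{s'}(v)-g_s(v)\ge\kappa$. Since $g_{s'}\le A$, we get $g_s(v)\le(1-\kappa/A)g_{s'}(v)$. Therefore

$$\mathbb E\big[g_s(v)_+^q;\ v<\eta\big]\le(1-\kappa/A)K(s').\tag{14}$$

Adding (13) and (14) and integrating over the radial law of $\mu$ proves the first claim for large $m$.

If $s\ge\delta+\max R$, then $g_s(v)>0$ implies $rv>s-R(r)\ge\delta>\eta$. The left side of (14) is then zero, and (13) proves the second claim. ∎

**Lemma 8.** *If $t>8q/m$, then $R(r)=r+t$ is a profile for $t$, and $0$ is its only tight point.*

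*Proof.* We use the following standard consequence of the logarithmic Sobolev inequality on the sphere [10, Section 5.1]. If $F(u)$ is $b$-Lipschitz, then

$$\log\mathbb E\,e^{\zeta(F-\mathbb EF)}\le\frac{\zeta^2b^2}{2(m-1)}\quad\text{for all real }\zeta.$$

Fix $s\in(0,1]$ and $r\in[0,1]$. Put $a=\max\{r,s\}$, $b=\min\{r,s\}$ and

$$F(u)=|ru-se|-r=|ae-bu|-r.$$

This function is $b$-Lipschitz. Since $|ae-bu|^2=(a-bv)^2+b^2(1-v^2)$ and $|ae-bu|+a-bv\le4$, we have $|ae-bu|\ge a-bv+b^2(1-v^2)/4$. Using $\mathbb Ev=0$ and $\mathbb Ev^2=1/m$, we obtain for $\zeta=q/t$ that

$$\log\mathbb E\,e^{-\zeta F}\le-\zeta(a-r)-\zeta b^2\Big(\frac{m-1}{4m}-\frac\zeta{2(m-1)}\Big).$$

The last parenthesis is positive because $\zeta<m/8\le(m-1)^2/(2m)$. Either $b>0$ or $a>r$, so the right side is negative.

Since $(t-F)_+^q\le t^qe^{-\zeta F}$, integration over $r$ gives $H_R(s)<t$. Also $H_R(0)=t$. Every feasible $f$ satisfies $\int(f-|y|)\,d\mu\le H_f(0)\le t$, so $R$ is optimal. It clearly satisfies (7). ∎

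**Lemma 9.** *Let $\delta\in(0,1]$. There is $C=C(p,\Delta,\delta)$ such that the following holds for $m\ge C\log L$. If $0<t\le\Delta-2$ and a profile $R$ for $t$ satisfies*

$$R(1)+h(R)\le\Delta-1-4\delta,\tag{15}$$

*then the hypothesis of Lemma 6(i) holds.*

*Proof.* Put $\rho_1=h(R)+2\delta$, so that $\rho_1+1+R(1)\le\Delta-2\delta$. Since $0\le R\le R(1)+1\le\Delta$, Lemma 7 applies with $A=\Delta$. Its first bound gives $\rho(R)<\rho_1$. By the Lipschitz property and (7), for every $r$,

$$2R(r)\le R(0)+R(1)+1\le\rho_1+t+R(1)+1\le2(\Delta-1-\delta).$$

So the second bound of Lemma 7 applies to every $s\ge\Delta-1$. The sum in (10) is therefore at most $(1-c+LC_0e^{-cm})\,t^q$, which is less than $t^q$ when $C$ is large enough. ∎

### D. Results for the Ball Model

**Proof of Theorem 2.** Suppose that one of the parts fails. Then, for infinitely many $n$, some $\lambda=t_nn^{1/q}$ in its range is not separating. Pass to a subsequence on which $t_n\to t$.

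First let $t=0$. By Lemma 2, along a further subsequence each group has an optimal dual solution whose entries are all below $\Delta-2$. Distances between different groups are at least $\Delta-2$. The concatenated vector is therefore feasible for (3), and it is optimal as in the proof of Lemma 6(i). Lemma 1(i) shows that $\lambda$ is separating, a contradiction.

Now let $t>0$. In each part we verify the hypothesis of Lemma 6(i), which again gives a contradiction.

(a) Take any profile and $\rho_1=1+\varepsilon/2$. Condition (10) is vacuous, and (7) gives $\rho_1+1+R(1)\le3+t+\varepsilon/2<\Delta$.

(b) Take any profile. If $R(1)\le1$, then

$$R(1)+h(R)=R(1)+\sqrt{1-R(1)^2}\le\sqrt2.$$

Otherwise $h(R)=0$ and $R(1)\le1+t\le\Delta-1-\varepsilon$. So (15) holds with $4\delta=\min\{\varepsilon,\Delta-1-\sqrt2\}$, and Lemma 9 applies. Its constant depends on neither $t$ nor $\mu$.

(c) Choose $C$ large enough that $m>8q/\varepsilon$. By Lemma 8, $R(r)=r+t$ is a profile. It satisfies (15) with $4\delta=\varepsilon$, so Lemma 9 applies. ∎

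**Proof of Theorem 3.** (a) The profile in Lemma 8 has $\rho(R)+1+R(1)=2+t>\Delta$. Since $q>1$, Lemma 6(ii) applies.

(b) Here $t^q=\omega^m$. For each dimension $m$, choose a profile $R$. We claim that, as $m\to\infty$,

$$R(1)\to\omega,\qquad \liminf\rho(R)\ge\sqrt{1-\omega^2}.\tag{16}$$

Given (16), the mixing assertion follows from Lemma 6(ii), since $R(1)<1$ for large $m$. The separating assertion follows from Lemmas 9 and 6(i), since $t\to0$ and $R(1)+h(R)\to\omega+\sqrt{1-\omega^2}$.

*Lower bound on $R(1)$.* A ball of radius $\omega$ has $\mu$-measure at most $\omega^m$, so the constant function $\omega$ is feasible. Hence

$$\omega\le\int R\,d\mu\le R(1)+\int(1-|y|)\,d\mu=R(1)+\frac1{m+1}.$$

*Upper bound on $R(1)$.* Fix $\eta>0$ with $\omega'=\omega+\eta<1$, and suppose that $R(1)\ge\omega+4\eta$. Put $s=\sqrt{1-\omega'^2}$. If $v\ge s$, then $|u-se|\le\omega'$. If also $r\ge1-\eta$, then $R(r)-|ru-se|\ge\eta$. The formula for the density $\pi$ gives $\mathbb P(v\ge s)=(\omega')^{m+o(m)}$. Therefore

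$$H_R(s)^q\ge\eta^q\big(1-(1-\eta)^m\big)(\omega')^{m+o(m)}.$$

For large $m$ this exceeds $\omega^m$, contradicting feasibility. Thus $R(1)\to\omega$.

*Lower bound on $\rho(R)$.* Fix $\eta\in(0,\omega)$, and suppose that $\rho(R)^2<1-\omega^2-3\eta$ for arbitrarily large $m$. We improve the objective of (6) by raising $R$ near the boundary and lowering it elsewhere.

The shell $S=\{y\in B:|y|>1-m^{-1/2}\}$ has measure tending to one, and $R\le\omega+o(1)$ on it. For large $m$, choose a continuous $\varphi:B\to[0,1]$ that vanishes outside $S$ and has $\int\varphi\,d\mu\ge3/4$. For $0<\theta\le m^{-1/2}$, the function

$$f=R-\theta+2\theta\varphi$$

has a larger integral than $R$. We show that it is feasible for small $\theta$.

The constraints with $|x|^2\ge1-\omega^2-3\eta$ have slack. Fix any other $x$, and let $E_x=\{y\in S:|x-y|\le R(y)+\theta\}$. For $y\in E_x$ and large $m$, uniformly in $x$ and $\theta$,

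$$\begin{aligned}|y-(1+\eta)x|^2&=(1+\eta)|y-x|^2-\eta|y|^2+\eta(1+\eta)|x|^2\\&\le\omega^2-\eta(1-\omega^2-|x|^2)+\eta^2+o(1)\\&\le\omega^2-\eta^2.\end{aligned}$$

Hence $\mu(E_x)\le(\omega^2-\eta^2)^{m/2}$.

Since $R\le2$, we have $(R-\theta-|x-y|)_+\le(1-\theta/2)(R-|x-y|)_+$. This gives $H_{R-\theta}(x)^q\le(1-\theta/2)\omega^m$. Adding $2\theta\varphi$ changes the integrand only on $E_x$. There the change is at most $2q\theta$, because $R+\theta\le1$ on $S$. Consequently, for large $m$,

$$H_f(x)^q\le\omega^m-\theta\Big(\tfrac12\omega^m-2q(\omega^2-\eta^2)^{m/2}\Big)\le\omega^m.$$

So $f$ is feasible, which contradicts the optimality of $R$ and proves (16). ∎

**Proof of Corollary 2.** Choose $C$ so that $m>80q$ and Theorem 2(b) applies with its $\varepsilon$ equal to $1/10$. Put $\lambda_1=n^{1/q}/5$. Eventually every $\lambda\in(0,\lambda_1]$ is separating.

Let $J_n(t)$ be the optimal value of (1) at $\lambda=tn^{1/q}$. For $t\in\{1/10,1/5\}$, it is the sum of the optimal values for the individual groups. Lemmas 2 and 8 therefore give $J_n(t)/n\to L(\Phi(0)+t)$.

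Let $Z_1$ be optimal at $\lambda_1$. Evaluating its objective at $\lambda_1/2$ gives

$$\|Z_1\|_{1,p}\le10\,n^{-1/q}\big(J_n(1/5)-J_n(1/10)\big)=(L+o(1))\,n^{1/p}.$$

For $p=\infty$, Lemma 4 with $G(y)=|y|+t$ shows that the middle expression eventually equals $L$. Thus every budget in the statement eventually satisfies $\tau\ge\|Z_1\|_{1,p}$.

Let $Z$ solve (2) for such a budget. A solution with one representative has norm $(Ln)^{1/p}<\tau$, so Slater's condition holds. Hence there is a multiplier $\lambda\ge0$ such that $Z$ solves (1) and $\lambda(\|Z\|_{1,p}-\tau)=0$.

If $\lambda=0$, then $Z$ has zero encoding cost and so respects the groups. If $0<\lambda\le\lambda_1$, then $\lambda$ is separating. If $\lambda>\lambda_1$, then $\|Z\|_{1,p}=\tau\ge\|Z_1\|_{1,p}$, and optimality at $\lambda$ gives

$$\operatorname{tr}(D^\top Z)-\operatorname{tr}(D^\top Z_1)\le-\lambda\big(\|Z\|_{1,p}-\|Z_1\|_{1,p}\big)\le-\lambda_1\big(\|Z\|_{1,p}-\|Z_1\|_{1,p}\big).$$

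So $Z$ is also optimal at $\lambda_1$, and it respects the groups. ∎
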